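# Covariate distributions and spurious likelihood maxima in zero-inflated Poisson single-index regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Single-index models are often fitted by local ascent from a random direction. We ask for which covariate distributions the population profile likelihood of the index has no spurious maximum, whatever the bounded link function. We work in the zero-inflated Poisson model, where the index covariates have a density and any other covariates are bounded and independent of them. Suppose first that the true zero-inflation probability does not depend on the index covariates. Among independent, identically distributed covariates, the property then characterizes the normal distribution, without moment or smoothness conditions. It also characterizes the normal distribution among sub-Gaussian elliptical distributions. For an elliptical distribution that is not a normal scale mixture, smooth links make the probability of ascending to the true index from a random start arbitrarily small. In contrast, every multivariate Student distribution has the property, provided the index covariates are left out of the fitted logistic part. Normal covariates lose it when zero inflation varies in a direction oblique to the index. The spurious maxima persist in large samples for spline likelihoods with bounded parameters and integrable covariates.

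**Keywords** Hudson's theorem · Normal scale mixture · Profile likelihood · Single-index model · Spurious maximum · Zero-inflated Poisson regression

## 1 Introduction

Counts with an excess of zeros are commonly described by the zero-inflated Poisson (ZIP) distribution

$$
\Pr(Y=y)=\pi I_{\{y=0\}}+(1-\pi)\frac{e^{-\lambda}\lambda^y}{y!},\qquad y=0,1,2,\ldots \tag{1}
$$

Lambert (1992) let $\operatorname{logit}\pi$ and $\log\lambda$ be linear in covariates. Lu and Li (2016) added to $\log\lambda$ an unknown function of a single index, approximated it by splines, and studied the maximum likelihood estimator.

Their algorithm draws the index at random, maximizes over the other parameters, and continues by Fisher scoring. Their theory, like the classical theory of single-index models (Ichimura 1993; Härdle et al. 1993), concerns the global optimum. The two are connected only if the likelihood leads from the starting direction to the true one. The link function is unknown, so one would like a guarantee that holds for all links and depends only on the distribution of the covariates.

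Such a guarantee is known for least squares with normal covariates, where a Hermite expansion shows that the profile criterion is monotone in the angle to the true index (Bietti et al. 2022; see also Dudeja and Hsu 2018). Normal covariates remain a basic assumption in recent work (e.g., Xu et al. 2026). For a known link, Auer et al. (1996) and Yehudai and Shamir (2020) constructed designs on which local search can fail. The closest work is that of Zweig et al. (2023). They treated spherical covariates and a known link, observed that the criterion can oscillate near directions orthogonal to the truth, and gave conditions under which gradient descent nevertheless succeeds. As far as we know, the distributions that work for all links have not been characterized in any broad class, and no non-normal one has been found for the profile likelihood.

We obtain such characterizations for identically distributed independent covariates and for sub-Gaussian elliptical covariates. In both classes the normal distribution is the only solution. This does not extend to heavy tails: the Student distributions also work, as long as the index covariates enter the fitted model through the index alone. We further show that zero inflation can create spurious maxima for normal covariates, where ordinary Poisson regression has none.

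Most of the negative results come from one limit. Near the true index, a weak and rapidly oscillating link makes the profile likelihood reproduce the squared modulus of a conditional characteristic function of the covariates. Periodic links and Fourier transforms of the design were used earlier by Shamir (2018) to prove hardness of learning. Here they lead to Hudson's (1974) theorem on nonnegative Wigner functions, and to the completely monotone functions that Schoenberg (1938) associated with normal scale mixtures. The result for Student covariates rests on the extension equation of Caffarelli and Silvestre (2007).

Section 2 defines the model and the profile likelihood. Section 3 states the population results, and Sect. 4 transfers the negative ones to the spline likelihood. Section 5 gives examples. The proofs are in the Appendix.

## 2 Model and method

### 2.1 ZIP regression single-index model

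Let $x\in\mathbb R^p$ and $z\in\mathbb R^d$ be covariates, and let $w=(1,x^{\rm T},z^{\rm T})^{\rm T}$. Given the covariates, $Y$ has distribution (1) with

$$
\operatorname{logit}\pi=w^{\rm T}\alpha=\alpha_c+x^{\rm T}\alpha_x+z^{\rm T}\alpha_z, \tag{2}
$$

$$
\log\lambda=x^{\rm T}\beta+\psi(z^{\rm T}\zeta). \tag{3}
$$

The intercept of (3) is absorbed in the link $\psi$. Only the line spanned by $\zeta$ matters, so a *direction* is a point of projective space. True values carry the subscript 0, and capital letters denote random covariates.

The *full fit* estimates all of $\alpha$, as in Lu and Li (2016). The *reduced fit* imposes $\alpha_z=0$, and is considered only when $\alpha_{0z}=0$. A statement that names neither fit holds for both.

### 2.2 Profile likelihood

Write $\eta=(\operatorname{logit}\pi,\log\lambda)$, and let $D(\eta,\eta')$ be the Kullback–Leibler divergence from the ZIP distribution with parameter $\eta$ to that with parameter $\eta'$. Define

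$$
K(\zeta)=\inf_{\alpha,\beta,\psi}E\,D\{\eta_0(W),\eta(W;\alpha,\beta,\psi,\zeta)\}, \tag{4}
$$

where $\psi$ ranges over all bounded measurable functions. Up to a constant, $-K$ is the population profile log-likelihood. We have $K\ge0$ and $K(\zeta_0)=0$.

An invertible affine change of $z$ only relabels the directions. When $Z$ is elliptical with scatter matrix $\Sigma$, we define the angle $\theta\in[0,\pi/2]$ between $\zeta$ and $\zeta_0$ by

$$
\cos\theta=\frac{|\zeta^{\rm T}\Sigma\zeta_0|}{(\zeta^{\rm T}\Sigma\zeta)^{1/2}(\zeta_0^{\rm T}\Sigma\zeta_0)^{1/2}}.
$$

If $X$ is independent of $Z$ and $\alpha_{0z}$ is a multiple of $\zeta_0$, then $K$ depends only on $\theta$, by symmetry. We then write $K(\theta)$.

### 2.3 Ascent paths and traps

An *ascent path* is a continuous path of directions along which the profile likelihood does not decrease, that is, along which $K$ does not increase. A *trap* is a nonempty open set $O$ of directions such that

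$$
0<\inf_O K<\inf_{\partial O}K. \tag{5}
$$

This is our definition of a spurious maximum. A trap does not contain $\zeta_0$. An ascent path that reaches a point of $O$ with $K<\inf_{\partial O}K$ never leaves $O$.

Fix the distribution of $X$, the values $\alpha_0,\beta_0$ with $\alpha_{0z}=0$, and the fit. We call the distribution of $Z$ *trap-free* if $K$ has no trap for any $\zeta_0$ and any bounded $\psi_0$.

## 3 Main results

We use the following conditions.

- (C1) $Z$ has a Lebesgue density on $\mathbb R^d$, and $d\ge2$.
- (C2) $X$ is bounded, is independent of $Z$, and has a nonsingular covariance matrix. It may be absent.
- (C3) The true link $\psi_0$ is bounded and measurable.
- (C4) $\alpha_{0z}=0$.

*Remark 1* No moment or smoothness condition is imposed on $Z$. Condition C4 concerns the true parameter, and does not prevent $\alpha_z$ from being estimated. Every link whose existence is asserted below is infinitely differentiable, has compact support, and is bounded by 1.

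**Theorem 1** (Normal and Student covariates) *Suppose C1–C3 hold.*

*(a) If $Z$ is normal and $\alpha_{0z}$ is a multiple of $\zeta_0$, possibly zero, then $K(\theta)$ is nondecreasing on $[0,\pi/2]$.*

*(b) Let $Z$ be multivariate Student with any $\nu>0$ degrees of freedom. If C4 holds and the reduced fit is used, then $K(\theta)$ is a nondecreasing concave function of $\int_0^\theta\sin^\nu s\,ds$ on $0\le\theta\le\pi/2$.*

*In both cases an ascent path leads from every direction to $\zeta_0$, and there is no trap.*

*Remark 2* Part (a) carries the known least squares result over to the ZIP likelihood, by the familiar device of adding noise (Blackwell 1953). In part (b), concavity implies that $K$ increases strictly until it reaches its maximum. For Cauchy covariates, $K$ is concave in $\cos\theta$.

**Theorem 2** (Independent covariates) *Suppose C1, C2 and C4 hold. Let the coordinates of $Z$ be independent, and let at least two of them have the same distribution up to location and scale. Then the distribution of $Z$ is trap-free if and only if it is normal.*

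A *normal scale mixture* is the distribution of $\mu+S^{1/2}G$, where $G\sim N(0,\Sigma)$ and $S>0$ is independent of $G$. We call $Z$ *sub-Gaussian* if $Ee^{c\|Z\|^2}<\infty$ for some $c>0$.

**Theorem 3** (Elliptical covariates) *Suppose C1, C2 and C4 hold, $Z$ is elliptical, and $\zeta_0$ is any direction.*

*(a) Suppose $Z$ is not a normal scale mixture. For every $\delta>0$ there are a link with a trap and angles $0<\theta_1<\theta_2<\delta$ such that $K(\theta_1)>K(\theta_2)$. No ascent path then leads to $\zeta_0$ from a direction at angle $\delta$ or more.*

*(b) If $Z$ is a normal scale mixture with $S$ bounded and not constant, then some link has a trap.*

*Consequently, a sub-Gaussian elliptical distribution is trap-free if and only if it is normal.*

*Remark 3* Under (a), let the starting direction be uniformly distributed. The probability that an ascent path joins it to $\zeta_0$ is at most the measure of a cap of radius $\delta$, and so can be made arbitrarily small. Part (a) covers every bounded elliptical distribution. Theorem 1(b) shows that, for the reduced fit, the tail condition in the last sentence of Theorem 3 cannot be dropped.

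The next result concerns covariates with a density bounded away from zero on a convex set, a common assumption in single-index theory.

**Theorem 4** (Bounded covariates) *Suppose C1, C2 and C4 hold. Let the density of $Z$ be symmetric about a point, continuous and positive on a compact convex set, and zero outside that set. Then for every $\zeta_0$ some link has a trap.*

**Theorem 5** (Zero inflation that depends on the index covariates) *Suppose C1 and C2 hold, $Z$ is normal with covariance matrix $\Sigma$, and the full fit is used. If $\alpha_{0z}$ is not a multiple of $\zeta_0$ and $\alpha_{0z}^{\rm T}\Sigma\zeta_0\ne0$, then some link has a trap.*

*Remark 4* The proofs of Theorems 1–4 use only the continuity of $D$ and properties D1–D3 in Sect. A.1. With (2) deleted, these also hold for Poisson, logistic and normal least squares regression. Theorems 1–4 therefore hold for those single-index models too. Theorem 5 is specific to the presence of a second predictor.

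*Remark 5* The classification is complete only in the classes stated. We do not decide the normal scale mixtures with unbounded $S$ other than the Student family, the full fit for Student covariates, or the case of a nonzero $\alpha_{0z}$ orthogonal to $\zeta_0$. The links used in the negative results have small amplitude, and most of them oscillate rapidly.

## 4 The spline likelihood

Consider $n$ independent observations, and normalize $\|\zeta\|=1$. Let $(\alpha,\beta)$ range over a compact set that contains the true value. Let $\psi$ range over the combinations, with coefficients in $[-b,b]$ for a fixed $b\ge1$, of the $N_n$ cubic $B$-splines supported in $[-A_n,A_n]$ with equally spaced knots of mesh $h_n$. Assume

$$
A_n\to\infty,\qquad h_n\to0,\qquad N_n=o(n).
$$

Let $pl_n(\zeta)$ be the maximum of the log-likelihood over these parameters.

**Theorem 6** (Spline likelihood) *In the settings of Theorems 2–5, suppose also that $E\|Z\|<\infty$. The links and traps in those theorems can be chosen so that the following statements hold with probability tending to one.*

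*(a) The trap contains a local maximum of $pl_n$ whose value is less than $pl_n(\zeta_0)$.*

*(b) In the setting of Theorem 3(a), no continuous path along which $pl_n$ is nondecreasing leads from a direction at angle at least $\theta_2$ to one at angle at most $\theta_1$.*

*Remark 6* Theorem 6 concerns the shape of the likelihood. An algorithm that takes finite steps, such as Fisher scoring, may jump across a valley, and we make no claim about its iterates.

## 5 Examples

The following calculations are exact, and C2 and C4 are assumed.

Let $Z$ be uniform on $[0,2]^3$, as in the first simulation design of Lu and Li (2016). By Theorem 4, some link has a trap when $\zeta_0\propto(1,1,1)^{\rm T}$. This is a statement about their covariates and index, not about the link they simulated. When $\zeta_0\propto(1,1,0)^{\rm T}$, the central section of the cube is a rectangle, whose characteristic function is a product of two functions of the form $\sin t/t$. Lemma 2 then gives links with any prescribed number of disjoint traps.

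Rapid oscillation is not always needed. Let $Z$ be uniform on the unit ball, let $\|\zeta_0\|=\|\zeta\|=1$, and let $\psi_0(u)=\varepsilon u^2$ on $[-1,1]$. With $\rho=\cos\theta$,

$$
E\{(Z^{\rm T}\zeta_0)^2\mid Z^{\rm T}\zeta=y\}=\frac{(d+2)\rho^2-1}{d+1}\,y^2+\frac{1-\rho^2}{d+1}.
$$

By Lemma 1(c), as $\varepsilon\to0$, the function $\varepsilon^{-2}K$ converges uniformly to a positive multiple of

$$
1-\Big\{\frac{(d+2)\rho^2-1}{d+1}\Big\}^2.
$$

A start with $\rho^2<1/(d+2)$ is therefore cut off from $\zeta_0$ when $\varepsilon$ is small. The probability of such a start tends to $\Pr(\chi_1^2<1)\approx0.68$ as $d\to\infty$. This is the kind of oscillation noted by Zweig et al. (2023).

## A Appendix

### A.1 Notations and lemmas

The letters $c$ and $C$ denote positive constants that may change between occurrences. Let $J(\eta)$ be the $2\times2$ Fisher information matrix of the ZIP family. We need three properties of $D$.

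- (D1) Uniformly for $\eta$ in a compact set, $D(\eta,\eta+\Delta)=\frac12\Delta^{\rm T}J(\eta)\Delta+o(\|\Delta\|^2)$ as $\Delta\to0$. The matrix $J$ is continuous and positive definite.
- (D2) For $\eta$ in a compact set and all $\Delta$, $D(\eta,\eta+\Delta)\ge c\min(\|\Delta\|^2,1)$.
- (D3) For $l,l'$ in a compact set and all $a$, $D\{(a,l),(a,l')\}\le C(l-l')^2$.

Property D1 is a Taylor expansion. Positive definiteness holds because the two scores equal $-\pi$ and $y-\lambda$ on $y\ge1$. For D2, note that distinct values of $\eta$ give distinct distributions. Moreover, as $\|\eta\|\to\infty$, every pointwise limit of the probability functions is Poisson or vanishes on $y\ge1$. Thus D2 follows from D1, Pinsker's inequality and compactness. Property D3 holds because, by convexity, $D$ is at most the divergence between the Poisson components. A direct calculation gives

$$
J_{22}=(1-\pi)\lambda-\frac{\pi(1-\pi)\lambda^2e^{-\lambda}}{\pi+(1-\pi)e^{-\lambda}}. \tag{6}
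$$

From now on, $J=J(w)$ is evaluated at $(w^{\rm T}\alpha_0,x^{\rm T}\beta_0)$, that is, at the zero link. Put $\omega(z)=EJ_{22}(1,X,z)$. This function is positive, continuous and bounded, and it is constant under C4.

Let $K^*(\zeta)$ be the infimum in (4) restricted to $\alpha=\alpha_0$, $\beta=\beta_0$ and $|\psi|\le1$. Then $K\le K^*$. A trap is *strong* if $\inf_OK^*<\inf_{\partial O}K$.

Choose linear coordinates $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ for $z$, with $u=z^{\rm T}\zeta_0$. Define the direction $\zeta(t)$ by $z^{\rm T}\zeta(t)=u+t^{\rm T}v$. Let $q(u,v)$ be $\omega$ times the density of $(U,V)$, and put

$$
q_u=q(u,\cdot),\qquad \hat q_u(t)=\int q_u(v)e^{-it^{\rm T}v}dv,\qquad \varphi_u(t)=\hat q_u(t)/\hat q_u(0).
$$

Call $u_0$ *regular* if $\hat q_{u_0}(0)>0$ and $h^{-1}\int_{|u-u_0|<h}\|q_u-q_{u_0}\|_1du\to0$ as $h\to0$. By Lebesgue's differentiation theorem for $L_1$-valued functions, almost every $u_0$ with $\hat q_{u_0}(0)>0$ is regular.

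Conditions C1 and C2 are assumed in Lemmas 1 and 2.

**Lemma 1** (Weak signals) *Let $\psi_0=\varepsilon f$, with $|f|\le1$. The following hold as $\varepsilon\to0$, uniformly in $f$ and $\zeta$.*

*(a) Uniformly in $|g|\le1$,*

$$
2\varepsilon^{-2}K^*(\zeta)\le E[\omega(Z)\{f(U)-g(Z^{\rm T}\zeta)\}^2]+o(1).
$$

*(b) For every ball $B$ with $\Pr(Z\in B)>0$ there is a constant $L$ such that*

$$
2\varepsilon^{-2}K(\zeta)\ge\inf E[I_B(Z)\Delta^{\rm T}J\Delta]-o(1),
$$

*where $\Delta=(W^{\rm T}a,\ X^{\rm T}b+g(Z^{\rm T}\zeta)-f(U))^{\rm T}$, and the infimum is over $\|a\|,\|b\|,\|g\|_\infty\le L$.*

*(c) If $Z$ is spherical about the origin, C4 holds and $f$ is even, then both $2\varepsilon^{-2}K(\zeta)$ and $2\varepsilon^{-2}K^*(\zeta)$ equal*

$$
\omega\,E[f(U)-E\{f(U)\mid Z^{\rm T}\zeta\}]^2+o(1).
$$

**Lemma 2** (Fourier criterion) *Let $u_0$ be regular, and write $\varphi=\varphi_{u_0}$. For all $T,\delta>0$ there are a link $\psi_0\in C_c^\infty$ with $|\psi_0|\le1$, and constants $\kappa>0$ and $\xi>1/\delta$, such that*

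$$
\sup_{\|t\|\le T}\big|\kappa K\{\zeta(t/\xi)\}-(1-|\varphi(t)|^2)\big|<\delta, \tag{7}
$$

*and the same holds for $K^*$. If $\{t:\varphi(t)\ne0\}$ has at least $N+1$ connected components, some such link has $N$ disjoint strong traps.*

**Lemma 3** *Let $h\ge0$ be bounded or integrable on $\mathbb R$. Suppose it is not almost everywhere zero, and not almost everywhere the exponential of a polynomial of degree at most two. Then*

$$
F(s)=\int h(x)e^{-x^2/2+sx}dx
$$

*is entire. There are real $c$ and $0<t_0<t_1$ with $F(c-it_0)=0$ and $F(c-it_1)\ne0$.*

**Lemma 4** (Student covariates) *Let $(U,V)$ have density proportional to $(1+u^2+v^2)^{-(\nu+2)/2}$, and put $U_\theta=U\cos\theta+V\sin\theta$. For bounded measurable $f_1,\ldots,f_k$, the quantity*

$$
E\min_jE\{f_j(U)\mid U_\theta\}
$$

*is a nondecreasing concave function of $\int_0^\theta\sin^\nu s\,ds$ on $0<\theta\le\pi/2$.*

### A.2 Proof of Lemma 1

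*Proof* For (a), use the fit $(\alpha_0,\beta_0,\varepsilon g)$. When $Z$ lies in a fixed ball, D1 gives $2\varepsilon^{-2}D=J_{22}(f-g)^2+o(1)$ uniformly. Elsewhere $\varepsilon^{-2}D\le C$, by D3. Now let the ball grow.

For (b), part (a) allows us to consider only fits with expected divergence at most $C\varepsilon^2$. Write such a fit as $(\alpha_0+\varepsilon a,\beta_0+\varepsilon b,\varepsilon g)$. By D2,

$$
2\varepsilon^{-2}D\ge c\min(\|\Delta\|^2,\varepsilon^{-2})\quad\text{on }\{Z\in B\}. \tag{8}
$$

On this event $W$ is bounded, and $E(I_BWW^{\rm T})$ is nonsingular. The Paley–Zygmund inequality gives

$$
\Pr(Z\in B,\ |W^{\rm T}a|\ge c\|a\|)\ge c,\qquad \inf_{h\in\mathbb R}\Pr(|X^{\rm T}b+h|\ge c\|b\|)\ge c.
$$

Apply the second bound conditionally on $Z$. Together with (8), these bounds show that $\|a\|+\|b\|\le C$ for small $\varepsilon$. Hence $|W^{\rm T}a|+|X^{\rm T}b|+|f|\le M$ on $\{Z\in B\}$, for a constant $M$.

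Choose $L\ge2M$ large. Where $|g|>L$, the right side of (8) is at least $cL^2/4$ for small $\varepsilon$. This exceeds the value, at most $CM^2$, that $\Delta^{\rm T}J\Delta$ takes when $g$ is replaced by zero. Where $|g|\le L$, the vector $\Delta$ is bounded, and D1 gives $2\varepsilon^{-2}D=\Delta^{\rm T}J\Delta+o(1)$. Replacing $g$ by $gI_{\{|g|\le L\}}$ proves (b).

For any bounded $r(Z)$, expanding the nonnegative quadratic form of $J$ at $\Delta+(0,r)^{\rm T}$ gives

$$
E[I_B\Delta^{\rm T}J\Delta]\ge E[I_B\omega\{2(f-g)r-r^2\}]-2E[I_B(J_{21}W^{\rm T}a+J_{22}X^{\rm T}b)r]. \tag{9}
$$

For (c), center $B$ at the origin and take $r=f(U)-E\{f(U)\mid Z^{\rm T}\zeta,\ Z\in B\}$. This is an even function of $Z$. On $B$ it is orthogonal to the constants, to $Z$, and to all bounded functions of $Z^{\rm T}\zeta$. Under C4, $J$ depends only on $X$, so the last term of (9) vanishes. The right side of (9) is therefore

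$$
\omega E(I_Br^2)=\omega\inf_{|g|\le1}E\{I_B(f-g)^2\}.
$$

This is within $4\omega\Pr(Z\notin B)$ of the value claimed in (c). Let $B$ grow, and use (a) for the upper bound. □

### A.3 Proof of Lemma 2

*Proof* For nonnegative $h\in L_1(\mathbb R^{d-1})$, define

$$
\Gamma_t(h)=\min_{m\in\mathbb C,\ |m|\le1}\int|e^{-it^{\rm T}v}-m|^2h(v)dv=\hat h(0)-\frac{|\hat h(t)|^2}{\hat h(0)},
$$

with $\Gamma_t(0)=0$. The first expression shows that

$$
|\Gamma_t(h)-\Gamma_t(h')|\le4\|h-h'\|_1. \tag{10}
$$

Fix $A\in C_c^\infty(\mathbb R)$ with $|A|\le1$. Let $\varepsilon_n\to0$ and $\xi_n\to\infty$. Let $K_n$ and $K_n^*$ correspond to the link $\varepsilon_nf_n$, where $f_n(u)=A(u)\cos(\xi_nu)$. We claim that, whenever $t_n\to t$,

$$
4\varepsilon_n^{-2}K_n\{\zeta(t_n/\xi_n)\}\to\int A(u)^2\Gamma_t(q_u)du, \tag{11}
$$

and that the same holds for $K_n^*$.

Change variables from $(u,v)$ to $(y,v)$, where $y=u+t_n^{\rm T}v/\xi_n$ is the fitted index. For every integrable $k$, continuity of translations and dominated convergence give

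$$
\iint|k(y-t_n^{\rm T}v/\xi_n,v)-k(y,v)|\,dy\,dv\to0. \tag{12}
$$

Also, $f_n(u)-A(y)\cos(\xi_ny-t^{\rm T}v)$ is bounded, and tends to zero for each $v$, uniformly in $y$. In all the integrals below we may therefore replace $q(u,v)$ by $q(y,v)$, and $f_n$ by $A(y)\cos(\xi_ny-t^{\rm T}v)$. The error is $o(1)$, uniformly over factors with a common bound.

Put $m(y)=\varphi_y(t)$, with $m(y)=0$ if $\hat q_y(0)=0$, and define

$$
g_n(y)=A(y)\operatorname{Re}\{e^{i\xi_ny}m(y)\},\qquad r_n(y,v)=A(y)\operatorname{Re}[e^{i\xi_ny}\{e^{-it^{\rm T}v}-m(y)\}].
$$

Then $g_n+r_n=A(y)\cos(\xi_ny-t^{\rm T}v)$ and $|g_n|\le1$. Moreover,

$$
\int r_n(y,v)q(y,v)dv=0,\qquad \iint r_n^2q\to\frac12\int A^2\Gamma_t(q_y)dy,\qquad \iint r_nk\to0 \tag{13}
$$

for every integrable $k$. The first relation is the definition of $m$. The other two follow from the Riemann–Lebesgue lemma in $y$. Lemma 1(a), with $g=g_n$, now gives the upper bound in (11) for $K_n^*$.

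For the lower bound, fix a ball $B$ and repeat the construction with $qI_B$ in place of $q$. Apply Lemma 1(b) and (9) with $r=r_n$. The last term of (9) is a combination, with bounded coefficients, of finitely many integrals of $r_n$ against fixed integrable functions. It tends to zero by (12) and (13). By the first relation in (13), uniformly in $\|g\|_\infty\le L$,

$$
E(I_B\omega gr_n)=o(1),\qquad E(I_B\omega f_nr_n)=E(I_B\omega r_n^2)+o(1).
$$

Hence the lower limit of the left side of (11) is at least $\int A^2\Gamma_t\{(qI_B)_u\}du$. Letting $B$ grow and using (10) proves (11) for both functions.

The limit is continuous in $t$, so the convergence is uniform on compact sets. Take $A(u)=A_0\{(u-u_0)/h\}$ for a fixed bump function $A_0$. By regularity and (10), as $h\to0$,

$$
\frac{\int A^2\Gamma_t(q_u)du}{\hat q_{u_0}(0)\int A^2}\to1-|\varphi(t)|^2
$$

uniformly in $t$. Choosing first $h$ and then $n$ proves (7).

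Finally, $\varphi$ is continuous, vanishes at infinity, and satisfies $|\varphi(t)|<1$ for $t\ne0$. Let $\mathcal C$ be a component of $\{\varphi\ne0\}$ that does not contain the origin, and choose $t_1\in\mathcal C$. The set

$$
O'=\{t\in\mathcal C:|\varphi(t)|>|\varphi(t_1)|/2\}
$$

is open and bounded. Its closure lies in $\mathcal C$, and $|\varphi|=|\varphi(t_1)|/2$ on its boundary. Thus $1-|\varphi|^2$ satisfies (5) on $O'$. For $T$ large and $\delta$ small, (7) makes $\{\zeta(t/\xi):t\in O'\}$ a strong trap. One choice of $T$ and $\delta$ serves for any $N$ such components. □

### A.4 Proof of Lemma 3

*Proof* The function $F$ is entire, and $|F(s)|\le Ce^{|s|^2/2}$. By Hadamard's factorization theorem, an entire function of order at most two without zeros is the exponential of a polynomial of degree at most two. If $F$ had this form, $h(x)e^{-x^2/2}$ would be a multiple of a normal density, contrary to assumption. So $F$ has a zero.

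The zero is not real, because $F>0$ on the real line. Zeros occur in conjugate pairs, so one has the form $c-it_0$ with $t_0>0$. They are isolated, which gives $t_1$. □

### A.5 Proof of Lemma 4

*Proof* Let $0<\theta<\pi$, and write $U_\theta=\sinh a$. The density of $a$ is proportional to $\cosh^{-\nu}a$, whatever $\theta$ is. Given $a$, the density of $U$ is

$$
P(u;m,s)=c_\nu\frac{s^{\nu+1}}{\{(u-m)^2+s^2\}^{(\nu+2)/2}},\qquad m=\cos\theta\sinh a,\quad s=\sin\theta\cosh a.
$$

Differentiation gives $P_{mm}+P_{ss}-\nu s^{-1}P_s=0$. This is the extension equation of Caffarelli and Silvestre (2007), and $P$ is its Poisson kernel.

Let $f=(f_1,\ldots,f_k)$ and $H(m,s)=\int f(u)P(u;m,s)du$. Each coordinate of $H$ satisfies $\operatorname{div}(s^{-\nu}\nabla H)=0$. The change of variables is holomorphic, since

$$
s+im=\sin(\theta+ia).
$$

In two dimensions, a holomorphic change of variables preserves an equation of this divergence form. Hence $F(\theta,a)=H(m,s)$ satisfies

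$$
\operatorname{div}_{\theta,a}(\sigma\nabla F)=0,\qquad \sigma=\sin^{-\nu}\theta\,\cosh^{-\nu}a. \tag{14}
$$

The weight $\sigma$ factorizes, and its second factor is proportional to the density of $a$.

For a smooth concave $\Phi:\mathbb R^k\to\mathbb R$, equation (14) gives

$$
\operatorname{div}\{\sigma\nabla\Phi(F)\}=\sigma\sum_{j,l}\Phi_{jl}(F)\,\nabla F_j\cdot\nabla F_l\le0. \tag{15}
$$

The derivatives of $H$ of order $j\le2$ are bounded by $Cs^{-j}$. Those of $(m,s)$ with respect to $(\theta,a)$ are bounded by $C\cosh a=Cs/\sin\theta$. Thus $F$ and its first two derivatives are bounded, locally uniformly in $\theta$ and uniformly in $a$.

We may therefore integrate (15) over $a\in\mathbb R$. The boundary terms vanish because $\nu>0$. With $M(\theta)=\int\Phi\{F(\theta,a)\}\cosh^{-\nu}a\,da$, we obtain

$$
\{\sin^{-\nu}\theta\;M'(\theta)\}'\le0.
$$

So $M$ is concave in $\int_0^\theta\sin^\nu s\,ds$ for $0<\theta<\pi$. Since $F(\pi-\theta,a)=F(\theta,-a)$, we have $M(\pi-\theta)=M(\theta)$. A concave function that is symmetric about the midpoint of an interval is nondecreasing on its first half. To finish, approximate $\min_jx_j$ uniformly by the smooth concave functions $-\tau\log\sum_je^{-x_j/\tau}$, with $\tau\downarrow0$. □

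### A.6 Proof of Theorem 1

*Proof* For (a), take $Z\sim N(0,I_d)$ and $\|\zeta_0\|=1$, and write $Z=U\zeta_0+Z_\perp$. Let $\tilde Z_\perp$ be an independent copy of $Z_\perp$. For $0\le r\le1$, put

$$
Z'=U\zeta_0+rZ_\perp+(1-r^2)^{1/2}\tilde Z_\perp.
$$

The true predictors depend only on $(X,U)$. The expected divergence of a fit is therefore unchanged if it is evaluated at $Z'$ instead of $Z$.

Conditionally on $\tilde Z_\perp$, this is another admissible fit. Its intercept $\alpha_c$ and the argument of its link are shifted, and the components of $\alpha_z$ and $\zeta$ orthogonal to $\zeta_0$ are multiplied by $r$. For $\theta<\pi/2$, it follows that $K(\theta)\ge K(\theta')$, where $\tan\theta'=r\tan\theta$. For $\theta=\pi/2$, take $r=0$. The conditional fit then has a constant link and is available at every direction, so $K(\pi/2)\ge K(\theta')$ for all $\theta'$.

For (b), make $Z$ spherical and rescale it, so that the true and fitted indices have the joint distribution of $(U,U_\theta)$ in Lemma 4. Fix $\alpha_c,\alpha_x,\beta$ and numbers $l_1,\ldots,l_k$. The functions

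$$
f_j(u)=E_XD\{\eta_0(X,u),(\alpha_c+X^{\rm T}\alpha_x,\ X^{\rm T}\beta+l_j)\}
$$

are bounded. The smallest expected divergence over links with values in $\{l_1,\ldots,l_k\}$ is $E\min_jE\{f_j(U)\mid U_\theta\}$.

Every bounded link is a uniform limit of links with finitely many values. Thus $K$ is an infimum of the nondecreasing concave functions in Lemma 4, and is itself nondecreasing and concave. Since $K(0)=0\le K$, both properties extend to $\theta=0$.

In both cases the geodesic from any direction to $\zeta_0$ is an ascent path. If $O$ were a trap, the geodesic from each of its points would cross $\partial O$. This would give $\inf_{\partial O}K\le\inf_OK$, contrary to (5). □

### A.7 Proof of Theorem 2

*Proof* Sufficiency is Theorem 1(a). For necessity, rescale and relabel the coordinates so that $Z_1$ and $Z_2$ have the same density $p$.

Suppose first that $p$ is not normal. Take $u=(z_1+z_2)/2$ and $v_1=(z_1-z_2)/2$, and let the other coordinates of $v$ be $z_3,\ldots,z_d$. Up to a positive constant,

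$$
\hat q_u(t)=\mathcal W_p(u,t_1)\prod_{j\ge2}\chi_j(t_j),\qquad \mathcal W_p(u,s)=\int p(u+v)p(u-v)e^{-isv}dv,
$$

where the $\chi_j$ are characteristic functions. The function $\mathcal W_p$ is the Wigner function of $p$. For almost every $u$ it is real, even and continuous in $s$.

Hudson's theorem states that a nonzero function in $L_2(\mathbb R)$ with a nonnegative Wigner function is the exponential of a complex quadratic polynomial (Hudson 1974; Gröchenig 2001, Sect. 4.4). Suppose that $\mathcal W_p(u,\cdot)\ge0$ for almost every $u$. Let $\gamma$ be the standard normal density. Adding independent normal variables to $Z_1$ and $Z_2$ shows that

$$
\mathcal W_{p*\gamma}(u,s)=2\int\mathcal W_p(u-u',s)\,\mathcal W_\gamma(u',s)\,du'\ge0,
$$

because $\mathcal W_\gamma>0$. Since $p*\gamma\in L_2$, it is a normal density by Hudson's theorem. Dividing characteristic functions shows that $p$ is normal, a contradiction.

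Hence $\mathcal W_p(u,\cdot)$ takes a negative value for all $u$ in a set of positive measure, and so for some regular $u_0$. There are $0<s_0<s_1$ with $\mathcal W_p(u_0,s_0)=0$ and $\mathcal W_p(u_0,s_1)<0$. The function $\varphi_{u_0}$ vanishes on the hyperplane $t_1=s_0$, but not at the origin or at $(s_1,0,\ldots,0)$. Lemma 2 gives a strong trap.

Now suppose that $p$ is normal, say standard, and that $Z_3$ has a non-normal density $h$. Take $u=z_1+z_3$ and $v_1=z_3$, and let the remaining coordinates of $z$ complete $v$. With $F$ as in Lemma 3, $\hat q_u(t)$ is proportional to

$$
e^{-u^2/2}F(u-it_1)\prod_{j\ge2}\chi_j(t_j).
$$

The map $u\mapsto q_u$ is continuous in $L_1$, so every $u$ is regular. Lemma 3 gives a value of $u$ at which a hyperplane of zeros disconnects $\{\varphi_u\ne0\}$. Lemma 2 applies again. □

### A.8 Proof of Theorem 3

*Proof* Make $Z$ spherical about the origin, with density $g(\|z\|^2)$, and use orthonormal coordinates $(u,v)$.

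(a) Each $\hat q_u$ is real and radial. We show that if $\hat q_u\ge0$ for almost every $u$, then $Z$ is a normal scale mixture.

Let $\kappa\ge0$ be smooth with compact support in $(0,\infty)$. The function $g_\kappa(c)=\int g(c+b)\kappa(b)db$ is infinitely differentiable on $[0,\infty)$. For each $c\ge0$,

$$
g_\kappa(c+\|v\|^2)=\int_0^\infty2u\,\kappa(u^2-c)\,g(u^2+\|v\|^2)\,du.
$$

As a function of $v$, this is continuous and integrable, with a nonnegative Fourier transform. It is therefore the Fourier transform of a finite positive measure. It is smooth at zero, so all moments of that measure are finite, and the even moments are nonnegative. Differentiating $2k$ times in $v_1$ at $v=0$ gives

$$
(-1)^k\frac{(2k)!}{k!}g_\kappa^{(k)}(c)\ge0.
$$

Let $\kappa$ approach a unit mass at zero. Then every $(-1)^kg^{(k)}$ is a nonnegative distribution on $(0,\infty)$. So $g$ agrees almost everywhere with a completely monotone function. By Bernstein's theorem (Widder 1941), $g(c)=\int_{[0,\infty)}e^{-cs}m(ds)$ for a positive measure $m$. Integrability of the density excludes an atom at zero, and hence $Z$ is a normal scale mixture.

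Under the hypothesis of (a), some regular $u_0$ therefore has a $\varphi_{u_0}$ that takes a negative value. There are radii $0<t_1<t_2$ such that $\varphi_{u_0}$ is zero at radius $t_1$ and nonzero at radius $t_2$. Lemma 2 gives a strong trap. With $\tan\theta_j=t_j/\xi$, it also gives

$$
K(\theta_1)>K^*(\theta_2)\ge K(\theta_2). \tag{16}
$$

Since $\xi$ can be taken arbitrarily large, we can arrange $\theta_2<\delta$. A continuous path from an angle of at least $\theta_2$ to $\zeta_0$ visits $\theta_2$ before it first reaches $\theta_1$. By (16), it is not an ascent path.

(b) Rescale so that the essential supremum of $S$ is 1. Let $G$ now be a scalar standard normal variable independent of $S$, and put $Y_*=S^{1/2}G$. For an even $f$ with $Ef(U)^2<\infty$, define

$$
R_f(\rho)=E\big[E\{f(U)\mid Z^{\rm T}\zeta\}^2\big],\qquad \rho=\cos\theta.
$$

Expand $f(s^{1/2}G)=\sum_kb_k(s)H_k(G)$ in orthonormal Hermite polynomials, and put $a(s)=b_0(s)=Ef(s^{1/2}G)$. The odd coefficients vanish, and $b_2(s)H_2(G)=sa'(s)(G^2-1)$. By Mehler's formula, $R_f(\rho)$ is the squared $L_2$ norm of $E\{\sum_k\rho^kb_k(S)H_k(G)\mid Y_*\}$. Hence

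$$
R_f(\rho)=R_f(0)+2\rho^2Q(a)+O(\rho^4),\qquad Q(a)=E\{Sa'(S)N_a(S)\}, \tag{17}
$$

where

$$
A_a(y)=E\{a(S)\mid Y_*=y\},\qquad N_a(s)=E\{A_a(s^{1/2}G)(G^2-1)\}.
$$

We construct $f$ with $Q(a)<0$ from two pieces.

The function $u^2$ gives $a_0(s)=s$. The conditional distribution of $S$ given $Y_*=y$ has a strictly monotone likelihood ratio in $|y|$. Since $S$ is not constant, $A_{a_0}$ is strictly increasing in $|y|$. Thus $N_{a_0}$ is positive, bounded and continuous on $(0,1]$.

The function $\cosh\{(2k)^{1/2}u\}/Ee^{kS}$ gives $a_k(s)=e^{ks}/Ee^{kS}$. Here $a_k'=ka_k$, and the distribution of $S$ tilted by $a_k$ tends to a unit mass at 1 as $k\to\infty$. Let $\gamma_s$ be the $N(0,s)$ density. For large $k$, $a_k\le1$ on $(0,1/2]$. The density of $Y_*$ is at least $ce^{-2y^2/3}$, because $\Pr(S\ge3/4)>0$. Therefore

$$
0\le A_{a_k}(y)\le1+\frac{\sup_{1/2\le s\le1}\gamma_s(y)}{ce^{-2y^2/3}}\le Ce^{y^2/6}.
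$$

It follows that $|N_{a_k}|\le C_0$ on $(0,1]$, with $C_0$ independent of $k$.

Fix $0<\tau<N_{a_0}(1)/(2C_0)$. Then

$$
Q(a_0-\tau a_k)=O(1)-\tau k\,E[a_k(S)S\{N_{a_0}(S)-\tau N_{a_k}(S)\}]\to-\infty.
$$

By (17), there are an even $f$ and $0<\rho_1<1/2$ with $R_f(\rho_1)<R_f(0)$. Approximation in $L_2$ and rescaling allow us to take $f$ even, nonzero, in $C_c^\infty$, and bounded by 1.

For $\rho\le\rho_1$, the Hermite expansion and Jensen's inequality give

$$
Ef(U)^2-R_f(\rho)\ge\tfrac34E\operatorname{Var}\{f(U)\mid S\}>0.
$$

By Lemma 1(c), $\{\cos\theta<\rho_1\}$ is a strong trap for the link $\varepsilon f$ when $\varepsilon$ is small.

Finally, a sub-Gaussian normal scale mixture has bounded $S$. The last assertion of the theorem follows from (a), (b) and Theorem 1(a). □

### A.9 Proof of Theorem 4

*Proof* Place the center of symmetry at the origin, which is an interior point of the support. The map $u\mapsto q_u$ is continuous in $L_1$ at zero, so $u_0=0$ is regular. The function $q_0$ is even, so $\varphi_0$ is real.

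A bounded integrable function with a nonnegative Fourier transform has an integrable Fourier transform, and so agrees almost everywhere with a continuous function. This is false for $q_0$, which is bounded below on a convex body and zero outside it. Thus $\varphi_0$ takes both signs, and $\{\varphi_0\ne0\}$ is disconnected. Apply Lemma 2. □

### A.10 Proof of Theorem 5

*Proof* Take $Z\sim N(0,I_d)$, and choose orthonormal coordinates in which $z^{\rm T}\alpha_{0z}=au+bv_1$. By assumption, $a\ne0$ and $b\ne0$. Then $\omega(z)=h(v_1+au/b)$ for a bounded continuous function $h$.

By (6), $h$ has a positive limit at one end of the real line and tends to zero at the other. It is therefore not the exponential of a quadratic polynomial. With $c=au/b$ and $F$ as in Lemma 3, substitution shows that $\hat q_u(t)$ is proportional to

$$
\exp\Big(-\frac{u^2+c^2}2+ict_1-\frac12\sum_{j\ge2}t_j^2\Big)F(c-it_1).
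$$

Every $u$ is regular, and $c$ ranges over all real numbers as $u$ does. Lemma 3 gives a value of $u$ for which a hyperplane of zeros disconnects $\{\varphi_u\ne0\}$. Apply Lemma 2. □

### A.11 Proof of Theorem 6

*Proof* Let $\ell_n^0$ be the log-likelihood at the true parameters. We first show that $n^{-1}(\ell_n-\ell_n^0)$ differs from its expectation by $o_p(1)$, uniformly over all admissible $\alpha,\beta,\zeta$ and spline coefficients.

The predictor $\log\lambda$ is bounded. The log probability has derivative at most 1 in absolute value with respect to $\operatorname{logit}\pi$, and at most $C(1+Y)$ with respect to $\log\lambda$. The splines are $C/h_n$-Lipschitz in their argument, and 1-Lipschitz in the maximum norm of their coefficients.

Use a $\delta$-net for $\alpha$, $\beta$ and the coefficients, and a $\delta h_n$-net for $\zeta$. This approximates each log-likelihood ratio to within $C\delta(1+Y)(1+\|Z\|)$, and the last two factors have an integrable product. For fixed $\delta$, the logarithm of the size of the net is $O\{N_n+\log(1/h_n)\}=o(n)$. The log-likelihood ratios have the integrable envelope $C(1+Y+\|Z\|)$. Truncation of the envelope and Hoeffding's inequality prove the uniform convergence. In particular,

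$$
n^{-1}\{pl_n(\zeta)-\ell_n^0\}\le-K(\zeta)+o_p(1)\quad\text{uniformly in }\zeta. \tag{18}
$$

At $(\alpha_0,\beta_0)$, the expected divergence is Lipschitz in a link bounded by 1, with respect to the $L_1$ norm under the distribution of the index. So the infimum defining $K^*(\zeta)$ may be taken over continuous, compactly supported links bounded by 1. Each such link is the uniform limit of the splines whose coefficients are its values at the centers of the $B$-splines. Hence, for each $\zeta$,

$$
n^{-1}\{pl_n(\zeta)-\ell_n^0\}\ge-K^*(\zeta)-o_p(1). \tag{19}
$$

All the traps constructed above are strong. By (18) and (19), with probability tending to one, $pl_n$ is larger at some point of $O$ than anywhere on $\partial O$. Since $pl_n$ is continuous, it has a local maximum in $O$. Its value is less than $pl_n(\zeta_0)$, because $K^*(\zeta_0)=0<\inf_OK$. This proves (a).

For (b), all directions at angle $\theta_2$ can use the same link, up to changes of location and scale that range over a compact set. Thus (19) holds uniformly over these directions. By (16) and (18), with probability tending to one,

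$$
\min_{\theta(\zeta)=\theta_2}pl_n(\zeta)>\max_{\theta(\zeta)=\theta_1}pl_n(\zeta).
$$

Any path of the kind described in (b) visits the first set of directions before the second, so $pl_n$ cannot be nondecreasing along it. □
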